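\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\An}{\mathbb A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ave}{\operatorname*{ave}}
\newcommand{\Tl}{T_{\rm lin}}
\newcommand{\Tc}{T_{\rm cut}}
\newcommand{\Tm}{T_{\rm mix}}
\newcommand{\Ts}{T_{\rm sel}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Minimax rates for simultaneous blind deconvolution when the
signal noise and the kernel noise are dependent}
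\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In simultaneous blind deconvolution, each channel records a blurred signal and its
own kernel, both in fractional Gaussian noise. We let the two noises be dependent
and find the exact minimax exponents over Besov balls with $1\le p\le 2$, for
arbitrary and for stationary Gaussian dependence. When $p<2$, even a vanishing
correlation can slow convergence polynomially. Under stationary dependence, a second
channel with the same parameters can improve the exponent, and a third never does.

\medskip\noindent
{\bf AMS Subject Classification: 62G05, 62G20, 62C20}
\end{abstract}

\section{Introduction.}

A real periodic function $f$ is to be recovered from a fixed number $M$ of channels.
Channel $l$ has an unknown real periodic kernel $g_l$ and delivers two records,
\begin{equation}\label{model}
Y_l(t)=(f*g_l)(t)+\varepsilon^{\alpha_1}Z_{1l}(t),\qquad
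X_l(t)=g_l(t)+\delta^{\alpha_2}Z_{2l}(t),\qquad t\in[0,1].
\end{equation}
Here $Z_{il}$ is fractional Gaussian noise (fGn) with long-memory parameter
$\alpha_i\in(0,1]$, normalized to have spectral density $|\omega|^{\alpha_i-1}$.
Different channels are independent. Benhaddou~(2018) studied this model when
$Z_{1l}$ and $Z_{2l}$ are independent as well. However, the two records come from
one instrument, and a disturbance with long memory may well enter both. We ask what
is lost when their joint law is unknown, and whether more channels repair the loss.
The law of each pair $(Z_{1l},Z_{2l})$ will range over one of two classes:
\begin{itemize}
\item[$\cG$:] all jointly Gaussian laws with the given fGn marginals;
\item[$\cS$:] the laws in $\cG$ that are restrictions to $[0,1]$ of jointly
stationary pairs of fGn on the line. These have a cross-spectral density of modulus
at most $|\omega|^{(\alpha_1+\alpha_2)/2-1}$.
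\end{itemize}

For known kernels, deconvolution under long memory is treated in Wishart~(2013) and
Kulik et al.~(2015). Inverse problems with a noisy operator are studied in Cavalier
and Hengartner~(2005), Hoffmann and Reiss~(2008) and, more recently,
Spokoiny~(2025). Delattre et al.~(2012) found the minimax rate of blind
deconvolution, up to logarithms, for Sobolev balls and independent white noises.
Benhaddou~(2018) and Benhaddou and Liu~(2018) give bounds over Besov balls that are
maxima of a term in $\varepsilon$ and a term in $\delta$. To our knowledge, the
effect of dependence between the two noises on minimax rates over Besov balls has
not been examined.

Two classical facts bear on the question. Reiers{\o}l~(1950) showed that an unknown
error covariance destroys identifiability in errors-in-variables regression when the
latent regressor is Gaussian. On the other hand, it is known in system
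identification that a ratio of noisy Fourier coefficients is almost unbiased under
correlated stationary disturbances, provided its denominator is well above the noise
(Pintelon and Schoukens~(2001)). Our lower bounds start from the first fact, although
the kernel coefficients, being confined to an annulus, cannot be Gaussian. Our upper
bounds start from the second.

We determine the minimax exponent of the $L^2$-risk for both classes, for every $M$
and for every polynomial relation between $\varepsilon$ and $\delta$. In the class
$\cG$, the product of the two noises can imitate a spike in $f$, and the rate
contains a term in $\varepsilon^{\alpha_1}\delta^{\alpha_2}$. In the class $\cS$, a
frequency is usable when at least one of the two records is above its noise level.
But choosing the usable frequencies from the data creates a bias of its own. A second
channel removes this bias. With one channel it can be reduced but not removed, and
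it produces a further term in the minimax rate.

\section{Estimation Algorithm.}

Throughout, $\varepsilon\to0$, $\delta$ is a fixed positive power of $\varepsilon$,
and $L=|\ln\varepsilon|$. We write $a\preceq b$ if
$a=O(\varepsilon^{-\vartheta}b)$ for every $\vartheta>0$, and $a\approx b$ if
$a\preceq b\preceq a$. An event holds with overwhelming probability (w.o.p.) if its
complement has probability $O(\varepsilon^K)$ for every $K$. All such statements, and
the constants $c,C$, are uniform in the signal, the kernels, the noise laws and the
resolution level. We identify $\CC$ with $\RR^2$, write $\tilde u(m)$ for Fourier
coefficients, and put $f_m=\tilde f(m)$.

\medskip\noindent
{\bf Assumption 1.} For some $\nu>1/2$ and $0<c_1<c_2$, all the numbers
$(1\vee|m|)^{\nu}\tilde g_l(m)$ lie in the annulus $\An=\{h:c_1\le|h|\le c_2\}$.

\medskip
Let $e_1=\varepsilon^{2\alpha_1}$, $e_2=\delta^{2\alpha_2}$ and
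$\gamma_i=2\nu+\alpha_i-1$. We work separately on the blocks
$I_n=\{n,\dots,2n-1\}$, where $n=2^j$ is at most a fixed power of $1/\varepsilon$.
After multiplication by $m^\nu$, the Fourier coefficients of the first channel become
\begin{equation}\label{block}
y_m=f_mh_m+\sigma\xi_m,\qquad x_m=h_m+\tau\eta_m,\qquad m\in I_n,
\end{equation}
where $h_m\in\An$, $\sigma^2=e_1n^{\gamma_1}$ and $\tau^2=e_2n^{\gamma_2}$. Let
$\Sigma$ be the covariance matrix of $(\xi,\eta)\in\RR^{4n}$. For a $2\times2$ matrix,
$\|\Gamma\|$ is the Frobenius norm, and ``scalar'' means a real multiple of the
identity.

\begin{lemma}\label{lem:noise}
{\rm(a)} For $m,m'\in I_n$,
\[
|\EE\xi_m\bar\xi_{m'}|\le C\,\frac{\ln(2+|m-m'|)}{1+|m-m'|},\qquad
|\EE\xi_m\xi_{m'}|\le C\,\frac{\ln 2n}{n},
\]
and likewise for $\eta$. In $\cS$ the same bounds hold for $\EE\xi_m\bar\eta_{m'}$
and $\EE\xi_m\eta_{m'}$. The operator norm of $\Sigma$ is at most $CL^2$, and in $\cS$
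so are its absolute column sums.

{\rm(b)} There is $c_0>0$ with the following property. Let $(\xi^0_m,\eta^0_m)$,
$m\in I_n$, be independent, jointly Gaussian pairs of standard normal vectors of
$\RR^2$, with cross-covariances $\Gamma_m$, $\|\Gamma_m\|\le c_0$. Let $P_1,P_2$ be the
real trigonometric polynomials with frequencies in $\pm I_n$ that, used as noises,
give $(\xi,\eta)=c_0(\xi^0,\eta^0)$. Then there is a pair $(Z_1',Z_2')$, independent of
$(P_1,P_2)$ and with a law free of the $\Gamma_m$, such that the law of
$(P_1+Z_1',P_2+Z_2')$ is in $\cG$. It is in $\cS$ if all $\Gamma_m$ are scalar.
\end{lemma}

We divide by whichever record is above its noise level:
\begin{align}
\frac{y_m}{x_m}&=f_m+\zeta_m,&
\zeta_m&=\frac{\sigma\xi_m-f_m\tau\eta_m}{h_m+\tau\eta_m},&&\text{if }\tau\le 1/L,
\label{ratio1}\\
\frac{x_m}{y_m}&=\frac1{f_m}-\frac{\zeta_m}{f_m^2},&
\zeta_m&=\frac{\sigma\xi_m-f_m\tau\eta_m}{h_m+\sigma\xi_m/f_m},&&
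\text{if }\tau>1/L,\ |f_m|\ge L\sigma.\label{ratio2}
\end{align}
Put $v_m=\sigma^2+\tau^2|f_m|^2$. Let $t_n=n\sigma^2\tau^2$ for the class $\cG$, and
$t_n=0$ for the class $\cS$.

\begin{lemma}\label{lem:ratio}
In both cases, $\zeta_m$ coincides w.o.p.\ with a $C\sqrt{v_m}$-Lipschitz function
$\zeta_m^*$ of $(\xi_m,\eta_m)$ whose mean $\mu_m$ satisfies
$|\mu_m|^2\le C(Lv_m+t_n)/n$.
\end{lemma}

Within a block, $f$ stands for the vector $(f_m)_{m\in I_n}$. Its Shannon-type wavelet
coefficients are given by the unitary map
$(\cF f)_k=n^{-1/2}\sum_{m\in I_n}f_me^{2\pi imk/n}$, $0\le k<n$. The estimator is
tuned to the set $\Theta=\{f:\|\cF f\|_p\le R\}$, where $p\in[1,2]$ and $R=R_n$ are
specified in Section~3. Define
\[
\Delta=\frac1p-\frac12,\qquad v=\sigma^2+\frac{\tau^2R^2}{n},\qquad
\bar b=Rn^{-\Delta},\qquad k_n=n\wedge\lceil (R^2/v)^{p/2}\rceil .
\]
On $\Theta$ one has $\|f\|_2\le R$, $\sum_mv_m\le nv$ and
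$\max_m|f_m|\le n^{-1/2}\|\cF f\|_1\le\bar b$.

\medskip\noindent
{\bf Blocks with $\tau\le1/L$.} Apply hard thresholding at the level $L^2\sqrt v$ to
$\cF(y/x)$, invert $\cF$, and project on the ball $\|z\|_2\le R$. This gives
$\widehat f$.

\medskip\noindent
{\bf Blocks with $\tau>1/L$.} Here the frequencies are sorted by the size of $|f_m|$.
Set
\[
b_0=L^2\sigma\vee(\sigma\tau\bar b^2/n)^{1/3}\quad\text{for $\cS$ with $M=1$},\qquad
b_0=L^2\sigma\quad\text{otherwise},
\]
and let $b$ run over the $O(L)$ numbers $b_0,2b_0,4b_0,\dots$ that do not exceed
$\bar b$. Fix $\kappa\ge4$ with $2/\kappa\le c_1<c_2\le\kappa/2$. Let
$J_i=[\kappa^{-i},\kappa^i]$, and let $\chi_i$ be a Lipschitz function with values in
$[0,1]$, equal to $1$ on $J_i$ and to $0$ outside $J_{i+1}$. Weights $w_{b,m}$ are
chosen in one of three ways.
\begin{itemize}
\item[(W1)] For $\cG$, take $w_{b,m}=\chi_2(|y_m|/b)$.
\item[(W2)] For $\cS$ with $M\ge2$, take $w_{b,m}=\chi_2(|y^{(2)}_m|/b)$, where
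$y_m^{(2)}$ is the counterpart of $y_m$ in the second channel.
\item[(W3)] For $\cS$ with $M=1$, let $\mathcal Z_b\subset\CC^n$ be a smallest
$\kappa^{-7}b$-net for $\Theta$ in the maximum norm. For $z\in\mathcal Z_b$ put
$S(z)=\{m:|z_m|/b\in J_5\}$ and
\[
V(z,y)=\max_{m\notin S(z)}\chi_2(|y_m|/b)\ \vee\
\max_{m\in S(z)}\big[1-\chi_7(|y_m|/b)\big].
\]
Draw $z\in\mathcal Z_b$ with probability proportional to $e^{-\lambda_bV(z,y)}$, where
$\lambda_b=\ln|\mathcal Z_b|+L^2$, and take $w_{b,m}=\II(m\in S(z))$.
\end{itemize}
Empty maxima are zero. The draw in (W3) is the exponential mechanism of McSherry and
Talwar~(2007). It limits what the weights reveal about the noise. Finally, let
\[
w_{0,m}=1-\max_bw_{b,m},\qquad \An_b=\{z\in\CC:|z|/b\in J_9\},\qquad
\Phi_b(z)=\frac{b^2\bar z}{(|z|\vee\kappa^{-9}b)^2},
\]
so that $\Phi_b(z)=b^2/z$ on $\An_b$. Then $\widehat f$ is a minimizer of
\begin{equation}\label{crit}
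Q(z)=\sum_mw_{0,m}|z_m|^2+\sum_b\sum_mw_{b,m}
\Big[\Big|b^2\frac{x_m}{y_m}-\Phi_b(z_m)\Big|^2+\dist^2(z_m,\An_b)\Big]
\end{equation}
over the set $\mathcal K$ of all $z$ such that $\|z\|_2\le R$ and $\cF z$ has at most
$k_n$ nonzero entries.

\medskip
The full estimator uses these rules for $n\le1/e_1$ and is zero on higher blocks.
Negative frequencies are filled in by conjugation, and $f_0$ is estimated by
$\tilde Y_1(0)/\tilde X_1(0)$, truncated to $[-L,L]$.

\section{Minimax convergence rates in the $L^2$-risk.}

\noindent
{\bf Assumption 2.} Let $1\le p\le2$, $1\le q\le\infty$, $s\ge1/p$ and $s^*=s-\Delta$.
The signal lies in the Besov ball $B^s_{p,q}(A)$: its periodized Meyer wavelet
coefficients $\beta_{j,k}$ satisfy
$\big\|(2^{js^*}\|\beta_{j,\cdot}\|_p)_j\big\|_q\le A$.

\medskip
The Meyer wavelet $\psi_{j,k'}$ has Fourier coefficients
$2^{-j/2}\widehat\psi(m2^{-j})e^{-2\pi imk'2^{-j}}$. Hence $(\cF\psi_{j,k'})_k$
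vanishes unless $2^j\asymp n$, and summation by parts bounds it by $C/(1+nd)$, where
$d$ is the distance from $k/n$ to $k'2^{-j}$ on the circle. These matrices have
absolute row and column sums $O(\ln2n)$, so Schur's test has two consequences. First,
under Assumption~2 every block of $f$ lies in $\Theta$ with $R=CAn^{-s^*}\ln2n$. This
is our choice of $R$. Second, for a real $f$ with frequencies in $\pm I_n$,
\begin{equation}\label{inball}
\|\cF f\|_p\le cAn^{-s^*}/\ln2n\quad\Longrightarrow\quad f\in B^s_{p,q}(A).
\end{equation}

For a class $\mathcal N$ of noise laws, let
$\cR(\mathcal N)=\inf_{\widehat f}\sup\EE\|\widehat f-f\|_{L^2}^2$. The supremum is
over the kernels and signals allowed by Assumptions~1 and~2, and over a law in
$\mathcal N$ for each channel. The upper bounds rest on the following lemma, in which
\[
r_n(u)=\min\{nu,\ R^pu^{1-p/2},\ R^2\}.
\]

\begin{lemma}\label{lem:upper}
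On each block, uniformly over $f\in\Theta$,
\[
\EE\|\widehat f-f\|_2^2\preceq r_n(v)+\min\big\{R^2,\ t_n+nb_0^2\,\II(\tau>1/L)\big\}.
\]
\end{lemma}

The lower bounds need two more lemmas. The first implies that a test which detects
the sign of $f_m$ must also react to the cross-covariance of the noises. For a smooth
function $G(y,x)$ on $\RR^2\times\RR^2$, let
\[
\Lambda_rG=\ave_{|h|=r}\,[G(h,h)-G(-h,h)],\qquad D=\nabla_y\cdot\nabla_x,
\]
and let $\nabla_y^k\nabla_x^kG$ be the array of all derivatives of order $k$ in $y$ and
order $k$ in $x$.

\begin{lemma}\label{lem:ineq}
Let $K\ge1$ and $c_1\le r\le c_2$. The constants below depend only on $K,c_1,c_2$.
\begin{itemize}
\item[\rm(a)] If $G$ is a polynomial of degree at most $K$ in one of $y,x$, then\\
$|\Lambda_rG|\le C\sum_{k=1}^K\sup_{|h|\le c_2}|D^kG(h,h)|$.
\item[\rm(b)] If $G$ is a polynomial of total degree at most $2K$, then\\
$|\Lambda_rG|\le C\sum_{k=1}^K\sup_{h\in\An}|D^kG(h,h)|$.
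\item[\rm(c)] If $G$ is as in {\rm(a)}, then
$|\Lambda_rG|\le C\sum_{k=1}^K\sup_{h\in\An}|\nabla_y^k\nabla_x^kG(h,h)|$.
\end{itemize}
\end{lemma}

Given $a_1,a_2>0$ and $t,h\in\CC$, let $P_{t,h,\Gamma}$ be the Gaussian law on
$\RR^2\times\RR^2$ with mean $(a_1th,a_2h)$, identity marginal covariances and
cross-covariance $\Gamma$.

\begin{lemma}\label{lem:priors}
Fix $K\ge1$, let $\rho>0$ be small enough, and let $a_1a_2\le\rho^2$. There are priors
$\Pi_+,\Pi_-$ on triples $(t,h,\Gamma)$ with $h\in\An$ and $\|\Gamma\|\le\rho$ such that
the two mixtures of the $P_{t,h,\Gamma}$ are within $C_K\rho^{K+1}$ in total variation.
They can be chosen to have any one of the following properties.
\begin{itemize}
\item[\rm(i)] $t=\pm1$ under $\Pi_\pm$.
\item[\rm(ii)] Provided $a_1\vee a_2\le\rho$: $\Gamma$ is scalar, and $t=\pm1$ under
$\Pi_\pm$.
\item[\rm(iii)] Provided $a_2\le\rho$: $\Gamma$ is scalar, $|t|\le c_2/c_1$, and
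$\Pi_\pm(t\ne\pm1)\le a_1a_2/\rho^2$.
\end{itemize}
\end{lemma}

To state the main result, define
\begin{align*}
T_1&=e_1^{\frac{2s}{2s+\gamma_1+1}}\vee e_1^{\frac{2s^*}{2s^*+\gamma_1}},&
T_2&=e_2\vee e_2^{\frac{2s}{\gamma_2+2\Delta}}\vee e_2^{\frac{2s^*}{\gamma_2-1}},\\
\Tl&=e_1^{\frac{2s^*}{2s^*+\gamma_1+1}},&
\Tc&=e_2^{\frac{2s^*}{\gamma_2}},\\
\Tm&=(e_1e_2)^{\frac{2s^*}{2s^*+\gamma_1+\gamma_2+1}},&
\Ts&=(e_1e_2)^{\frac{2s^*}{2s^*+\gamma_1+\gamma_2+1-4\Delta}},
\end{align*}
where the last term of $T_2$ is omitted if $\gamma_2\le1$.

\begin{theorem}\label{th:main}
Under Assumptions 1 and 2,
\begin{align}
\cR(\cG)&\approx T_1\vee T_2\vee\Tm,&&M\ge1,\label{rateG}\\
\cR(\cS)&\approx T_1\vee T_2\vee(\Tc\wedge\Tl),&&M\ge2,\label{rateS2}\\
\cR(\cS)&\approx T_1\vee T_2\vee\big(\Tc\wedge(\Tl\vee\Ts)\big),&&M=1.\label{rateS1}
\end{align}
The estimators of Section 2 attain these rates.
\end{theorem}

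The next statement confirms that stationary dependence can be strictly worse than
independence.

\begin{proposition}\label{prop:indep}
Let $p=1$ and let the two noises be independent. Then, for every $\vartheta>0$, the
minimax risk is
$\preceq\varepsilon^{-\vartheta}(T_1\vee T_2)+\varepsilon^{4\vartheta s^*/\gamma_2}\Tc$.
\end{proposition}

\begin{remark}\rm
{\bf(i)} $T_1$ is the rate for known kernels. $\Tl$ is the rate of the best linear
projection estimator for known kernels. $\Tc$ is the squared bias from discarding all
frequencies at which the kernel is below its noise level. $\Tm$ is a weighted
geometric mean of $\Tl$ and $\Tc$. Thus arbitrary dependence costs a mean of these two
rates, while stationary dependence with $M\ge2$ costs only the smaller one. For $p=2$
all three rates reduce to $T_1\vee T_2$, which for white noises is the rate of
Delattre et al.~(2012).

\noindent{\bf(ii)} Take $\delta=\varepsilon$, $\alpha_1=1$, $\alpha_2=2/5$ and
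$\nu=s=p=1$. Then $T_1\vee T_2=\varepsilon^{2/3}$,
$\cR(\cG)\approx\varepsilon^{14/27}$ and $\cR(\cS)\approx\varepsilon^{4/7}$. By
Proposition~\ref{prop:indep}, the exponent under independence exceeds $4/7$. So the
three assumptions on the noise give three different exponents. In all our lower
bounds the correlation between the two noises tends to zero.

\noindent{\bf(iii)} Take $\delta=\varepsilon$, $\alpha_1=1$, $\alpha_2=3/5$, $\nu=3$,
$p=3/2$ and $s=2/3$. Then $\cR(\cS)\approx\varepsilon^{24/97}$ for $M=1$, whereas
$\cR(\cS)\approx\varepsilon^{1/4}$ for every $M\ge2$. With known kernels, a bounded
number of channels with the same parameters changes only the constant. The gain here
requires $4/3<p<2$. Indeed, either $\Ts\le\Tl$, or $\gamma_2>4\Delta$ and $\Ts$ lies
between $\Tl$ and $e_2^{2s^*/(\gamma_2-4\Delta)}$. The last quantity is at most $T_2$
when $p\le4/3$.

\noindent{\bf(iv)} Let $T_1'$ be $T_1$ with $(e_2,\gamma_2)$ in place of
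$(e_1,\gamma_1)$. For model \eqref{model} with independent noises, the upper bound
stated by Benhaddou~(2018) is $T_1\vee T_1'$, up to logarithms. We have $T_2\le T_1'$
and, because $2s^*\ge1$, also $\Tm\le T_1\vee T_1'$. So even \eqref{rateG} is never
slower than that bound. In example (ii) the bound is $\varepsilon^{1/3}$, and hence it
is not minimax in general. For $p=2$ this can already be seen from Delattre et
al.~(2012).

\noindent{\bf(v)} If $\delta=\varepsilon$ and $\alpha_2\ge\alpha_1$, then
$T_1'\le T_1$ and all three rates equal $T_1$. With records of equal size, dependence
can therefore matter only when the kernel noise has the longer memory.

\noindent{\bf(vi)} Theorem~\ref{th:main} identifies exponents, not subpolynomial
factors, and it concerns channels with common $\nu,\alpha_1,\alpha_2$. The estimators
use the parameters in Assumptions~1 and~2. We do not claim that \eqref{crit} can be
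minimized in polynomial time.
\end{remark}

\section{Proofs.}

\pf{Lemma \ref{lem:noise}}
(a) Suppose that two noises have a spectral or cross-spectral density bounded by
$|\omega|^{\alpha-1}$. For $|m|,|m'|\in I_n$, the covariance of their Fourier
coefficients at $m$ and $m'$ is bounded in modulus by
\[
C\int\frac{|\omega|^{\alpha-1}\,d\omega}{(1+|\omega-m|)(1+|\omega-m'|)}
\le Cn^{\alpha-2}+Cn^{\alpha-1}\frac{\ln(2+|m-m'|)}{1+|m-m'|},
\]
as one sees by splitting the integral at $|\omega|=n/2$. Now
$\xi_m=(m/n)^\nu n^{(1-\alpha_1)/2}\tilde Z_{11}(m)$, and similarly for $\eta_m$. This
gives the first bound, and replacing $m'$ by $-m'$ gives the second. Summation yields
the column sums. The operator norm follows because $\Sigma$ is dominated by twice its
block-diagonal part.

(b) Let $\chi$ be even, smooth and compactly supported, with $\chi=1$ on $[-1,1]$. For
$0<\alpha\le1$,
\begin{equation}\label{chi}
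\sum_{|m|\in I_n}|\widehat\chi(\omega-m)|\le C(1\wedge n/|\omega|)
\le C(|\omega|/n)^{\alpha-1}.
\end{equation}
If $u$ is supported on $[0,1]$, then $\tilde u(m)=(\widehat u*\widehat\chi)(m)$. The
Cauchy--Schwarz inequality and \eqref{chi} give
\[
n^{\alpha-1}\sum_{|m|\in I_n}|\tilde u(m)|^2
\le C\int|\widehat u(\omega)|^2|\omega|^{\alpha-1}d\omega .
\]
Hence, for small $c_0$, the covariance of $P_i$ is dominated by that of the $i$th fGn.
Let $Z_1',Z_2'$ be independent centered Gaussian processes whose covariances are the
two differences. This proves the claim for $\cG$. If the $\Gamma_m$ are scalar, the
cross-covariance of the pair is $\sum_{m\in I_n}u_m\cos2\pi m(t-t')$, with
$|u_m|\le Cc_0^3n^{\alpha-1}$ and $\alpha=(\alpha_1+\alpha_2)/2$. Multiplying it by
$\chi(t-t')$ changes nothing on $[0,1]^2$. By \eqref{chi}, the Fourier transform of
the product is at most $|\omega|^{\alpha-1}$ in modulus for small $c_0$. So it is an
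admissible cross-spectral density. $\Box$

\pf{Lemma \ref{lem:ratio}}
Define $\zeta_m^*$ by replacing $\xi_m$ and $\eta_m$ in $\zeta_m$ with their
projections on the disc of radius $c_1L/2$. W.o.p.\ this changes nothing. The
denominator stays within $c_1/2$ of $h_m$ and is $(1/L)$-Lipschitz. The numerator is
$C\sqrt{v_m}$-Lipschitz and is bounded by $CL\sqrt{v_m}$. This gives the Lipschitz
constant.

The projections commute with rotations, and $\zeta_m$ is holomorphic on the bidisc and
vanishes at the origin. By the mean value property, $\zeta_m^*$ has mean zero under
every law invariant under $(\xi_m,\eta_m)\mapsto e^{i\phi}(\xi_m,\eta_m)$. Let
$\Sigma_m$ be the covariance of $(\xi_m,\eta_m)$, and let $\Sigma_m^\circ$ be its
average over these rotations. Averaging only removes $\EE\xi_m^2$, $\EE\eta_m^2$ and
$\EE\xi_m\eta_m$. So in $\cS$, Lemma~\ref{lem:noise}(a) gives
\[
\|\Sigma_m^{1/2}-(\Sigma_m^\circ)^{1/2}\|_{\rm op}^2
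\le\|\Sigma_m-\Sigma_m^\circ\|_{\rm op}\le CL/n .
\]
Applying the two square roots to one standard normal vector and using the Lipschitz
bound, we get $|\mu_m|^2\le CLv_m/n$. In $\cG$ this argument still applies to
$(\xi_m,0)$ and to $(0,\eta_m)$. It remains to note that in both \eqref{ratio1} and
\eqref{ratio2},
\[
|\zeta_m^*(\xi_m,\eta_m)-\zeta_m^*(\xi_m,0)-\zeta_m^*(0,\eta_m)|
\le C\sigma\tau|\xi_m||\eta_m| .\qquad\Box
\]

\pf{Lemma \ref{lem:upper}}
The loss never exceeds $4R^2$. So we may assume that $v\le R^2$, and it suffices to
bound the loss w.o.p. Then $v\le k_nv\le2r_n(v)$, and Lemma~\ref{lem:ratio} gives
$\|\mu\|_2^2\preceq v+t_n$. By Gaussian concentration and
Lemmas~\ref{lem:noise} and~\ref{lem:ratio}, for fixed complex numbers $u_m$,
\begin{equation}\label{subg}
\Rea\sum_mu_m(\zeta_m^*-\mu_m)\ \text{ is sub-Gaussian with variance factor }\
CL^2\sum_mv_m|u_m|^2 .
\end{equation}

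If $\tau\le1/L$, then \eqref{subg} gives
$\|\cF(\zeta^*-\mu)\|_\infty\le L^2\sqrt v/2$ w.o.p. On this event the loss of hard
thresholding is at most
$C\sum_k\min\{|(\cF f)_k|^2,L^4v\}+C\|\mu\|_2^2\preceq r_n(v)+t_n$. From now on let
$\tau>1/L$.

\smallskip
{\it Step 1: the weights.} We claim that w.o.p., for all $b$ and $m$,
\begin{equation}\label{weights}
w_{b,m}=1\ \text{ if }|f_m|/b\in J_1,\qquad w_{b,m}=0\ \text{ if }f_m\notin\An_b .
\end{equation}
W.o.p.\ $\sigma|\xi_m|\le\sigma L\le b/L$ for all $m$. Then, for $i\le8$, if one of
$|f_m|/b$ and $|y_m|/b$ lies in $J_i$, the other lies in $J_{i+1}$. The same holds in
the second channel. This proves \eqref{weights} for (W1) and (W2).

For (W3), let $z$ be a net point within $\kappa^{-7}b$ of $f$. Then $S(z)$ contains
all $m$ with $|f_m|/b\in J_4$, and only $m$ with $|f_m|/b\in J_6$. Hence $V(z,y)=0$.
A point with $V=1$ is therefore drawn with probability at most
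$|\mathcal Z_b|e^{-\lambda_b}=e^{-L^2}$, and $V<1$ implies \eqref{weights}.

We bound $\lambda_b$ by Maurey's sampling argument (Pisier~(1981)). Every $f\in\Theta$
is a convex combination of the $4n$ vectors $(2\bar b\,i^je^{-2\pi imk/n})_{m\in I_n}$,
$0\le j<4$, $0\le k<n$. By Hoeffding's inequality, some average of
$\lceil CL(\bar b/b)^2\rceil$ of them is within $\kappa^{-7}b$ of $f$ in the maximum
norm. Counting such averages gives
\begin{equation}\label{maurey}
\lambda_b\le CL^2(\bar b/b)^2 .
\end{equation}

{\it Step 2: the basic inequality.} Let $f^*\in\mathcal K$ keep the $k_n$ largest
entries of $\cF f$. Either $f^*=f$, or
$\|f^*-f\|_2^2\le R^2k_n^{1-2/p}\le k_nv$. The map $\Phi_b$ is $C$-Lipschitz, is bounded
by $Cb$, and is bi-Lipschitz on $\An_b$. Comparing $z_m$ with a nearest point of
$\An_b$, we obtain
\[
|\Phi_b(z_m)-\Phi_b(f_m)|^2+\dist^2(z_m,\An_b)\asymp|z_m-f_m|^2
\qquad\text{if }f_m\in\An_b .
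\]
Let $Q_0$ be \eqref{crit} with $\Phi_b(f_m)$ in place of $b^2x_m/y_m$. For each $m$ the
weights sum to at least $1$. Under \eqref{weights} they sum to at most $C$, and
$w_{0,m}=0$ unless $|f_m|<b_0$. Hence
\[
c\|z-f\|_2^2-nb_0^2\le Q_0(z)\le C\|z-f\|_2^2+2nb_0^2 .
\]
By \eqref{ratio2} and the inequality $Q(\widehat f)\le Q(f^*)$, w.o.p.
\begin{equation}\label{basic}
\|\widehat f-f\|_2^2\le C\Big(k_nv+nb_0^2+\sum_b|W_b(\widehat f)|\Big),
\end{equation}
where
\[
W_b(z)=\Rea\sum_{m:\,f_m\in\An_b}w_{b,m}\,(b/f_m)^2\,\zeta_m^*\,
\overline{\big(\Phi_b(z_m)-\Phi_b(f_m^*)\big)} .
\]
In this sum $|f_m|\ge L\sigma$, and $\sqrt{v_m}\le C\tau b$ because
$\sigma\le b/L^2\le\tau b$. We shall prove that w.o.p., for all $z\in\mathcal K$,
\begin{equation}\label{process}
|W_b(z)|\preceq\big(\|z-f^*\|_2+\sqrt{k_nv}\big)\sqrt{k_nv+t_n}+nb_0^2 .
\end{equation}
Inserting this in \eqref{basic} and solving the quadratic inequality gives
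$\|\widehat f-f\|_2^2\preceq k_nv+t_n+nb_0^2$, as required.

\smallskip
{\it Step 3: deterministic weights in $[0,1]$.} The means $\mu_m$ contribute at most
$C\|\mu\|_2\|z-f^*\|_2$ to $|W_b(z)|$. For the centered part we use Talagrand's
comparison inequality (Vershynin~(2018), Sections 8.5--8.6). It states that a process
on a bounded set $E\subset\RR^d$, whose increments have sub-Gaussian norm at most the
Euclidean distance, has oscillation at most $C(1+a)\,\EE\sup_{u\in E}\langle N,u\rangle$
with probability at least $1-2e^{-a^2}$. Here $N$ is standard normal.

By \eqref{subg}, this applies to the centered part of $W_b/(CL)$, indexed by
\[
E=\big\{(\sqrt{v_m}\,(z_m-f^*_m))_m:\ z\in\mathcal K,\ \|z-f^*\|_2\le r\big\}.
\]
On this set $\|\cF(z-f^*)\|_1\le r\sqrt{2k_n}$. Each entry of
$\cF\big((\sqrt{v_m}N_m)_m\big)$ has variance at most $2v$. So the expected supremum is
at most $Cr\sqrt{k_nvL}$. Take $a=L$ and a union bound over $O(L)$ dyadic values
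$r\ge\sqrt{k_nv}$. Since $W_b(f^*)=0$, this proves \eqref{process}.

\smallskip
{\it Step 4: the actual weights.} For (W2), condition on the second channel and use
Step~3. For (W1), compare $w_{b,m}$ with the deterministic weight
$\chi_2(|f_mh_m|/b)$. W.o.p.\ they differ by at most $CL\sigma/b$, while
$|\zeta_m^*|\le CL\tau b$. The replacement therefore changes $W_b(z)$ by at most
$CL^2\sqrt{t_n}\,\|z-f^*\|_2$.

For (W3) we use a known coupling for log-Lipschitz perturbations (see Khudiakova et
al.~(2024)). Let $N$ have density proportional to $e^U$ with respect to the standard
normal law, where $U$ is Lipschitz and $\nabla U$ lies almost everywhere in a compact
convex set $\mathcal U$. Then $N$ can be coupled with a standard normal $N'$ so that
$N-N'\in\mathcal U$. Indeed, mollify $U$ and run the two stationary Langevin diffusions
with the same Brownian motion. Then
$N_t-N_t'=e^{-t}(N_0-N_0')+\int_0^te^{u-t}\nabla U(N_u)\,du$, and weak limits give the
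coupling.

Write $(\xi,\eta)=\Sigma^{1/2}N$ and condition on the net point drawn at the scale $b$.
The logarithm of the probability of drawing it is a function of $\xi$, with Lipschitz
constant $C\lambda_b\sigma/b$ for the maximum norm. Its gradient in $\xi$ thus has
$\ell_1$-norm at most $C\lambda_b\sigma/b$. By Bayes' formula and the coupling,
\[
(\xi,\eta)=(\xi',\eta')+\Sigma u,\qquad\|u\|_1\le C\lambda_b\sigma/b,
\]
where $(\xi',\eta')$ is conditionally $\mathcal N(0,\Sigma)$. Step~3 applies to
$(\xi',\eta')$. Lemma~\ref{lem:noise}(a) gives $\|\Sigma u\|_1\le CL^2\|u\|_1$. Each
$\zeta_m^*$ in $W_b$ is $C\tau b$-Lipschitz, and $|\Phi_b|\le Cb$. By \eqref{maurey},
returning to $(\xi,\eta)$ changes $W_b(z)$ by at most
\[
C\tau b^2\cdot L^2\lambda_b\sigma/b\preceq\sigma\tau\bar b^2/b
\le\sigma\tau\bar b^2/b_0\le nb_0^2 .
\]
This proves \eqref{process} in all three cases. $\Box$

\pf{Lemma \ref{lem:ineq}}
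Let $A_k(u)$ and $A_-(u)$ be the averages of $D^kG(h,h)$ and of $G(-h,h)$ over the
circle $|h|^2=2u$, and let $\mathcal IA(u)=\int_0^uA$. We first show that, for every
polynomial $G$,
\begin{equation}\label{ident}
A_-=\sum_{k\ge0}\frac{(-2)^k}{k!}\,\mathcal I^kA_k .
\end{equation}
If $h\sim\mathcal N(0,aI_2)$, then
\[
\EE G(\pm h,h)=\exp\Big\{\frac a2\big(\nabla_y\cdot\nabla_y+\nabla_x\cdot\nabla_x
\pm2D\big)\Big\}G(0,0).
\]
Therefore $\EE G(-h,h)=\EE(e^{-2aD}G)(h,h)$. Moreover, $u=|h|^2/2$ has moments $j!a^j$,
so $a\,\EE A(u)=\EE\,\mathcal IA(u)$ for polynomials $A$. The two sides of
\eqref{ident} are thus polynomials with the same mean for every $a>0$, and so they
coincide.

In both (a) and (b), $D^{K+1}G=0$. In (a), approximating the coefficient functions of
$G$ by polynomials in $C^K$ on the disc shows that \eqref{ident} remains valid. This
proves (a). In (b), $D^kG(h,h)$ is a polynomial of degree at most $2K$, so its supremum
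on the disc is at most $C$ times its supremum on $\An$. This proves (b).

In (c), the roles of $y$ and $x$ are symmetric, since $h\mapsto-h$ preserves circles.
So let $G=\sum_{|\mathbf i|\le K}y^{\mathbf i}G_{\mathbf i}(x)$, and denote the sum of
suprema in (c) by $[G]$. We claim that, for $1\le k=|\mathbf i|\le K$, there is a
polynomial $P_{\mathbf i}$ of degree at most $2K-k$ such that
\begin{equation}\label{approx}
\|G_{\mathbf i}-P_{\mathbf i}\|_{C^k(\An)}\le C[G].
\end{equation}
We use downward induction on $k$. The array
$\partial_y^{\mathbf i}\nabla_x^kG(h,h)$ equals $\mathbf i!\,\nabla^kG_{\mathbf i}(h)$
plus a linear combination of the terms
$h^{\mathbf j-\mathbf i}\nabla^kG_{\mathbf j}(h)$ with $\mathbf j\ge\mathbf i$ and
$|\mathbf j|>k$. By the induction hypothesis, $\nabla^kG_{\mathbf i}$ is therefore
within $C[G]$, on $\An$, of a polynomial tensor field of degree at most $2K-2k$.

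On the finite-dimensional space of such fields, consider two seminorms: the uniform
distance on $\An$ to the $k$th gradients of smooth functions, and the distance to the
$k$th gradients of polynomials of degree at most $2K-k$. If the first vanishes, the
field and its derivative are symmetric tensors in the interior of $\An$, because these
conditions pass to limits of distributions. Being polynomial, they are symmetric on
all of $\RR^2$, so the field is the $k$th gradient of a polynomial. The two seminorms
thus have the same null space, and they are equivalent. Hence
$|\nabla^k(G_{\mathbf i}-P_{\mathbf i})|\le C[G]$ on $\An$ for some $P_{\mathbf i}$.
Adjust $P_{\mathbf i}$ so that the lower derivatives of the difference vanish at one
point of $\An$. Integration along paths in $\An$ then gives \eqref{approx}.

Let $P=\sum_{|\mathbf i|\ge1}y^{\mathbf i}P_{\mathbf i}(x)$. The term $G_{\mathbf 0}(x)$
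contributes neither to $\Lambda_rG$ nor to $[G]$. So \eqref{approx} gives
$|\Lambda_r(G-P)|+[G-P]\le C[G]$. By (b), $|\Lambda_rP|\le C[P]\le C[G]$. $\Box$

\pf{Lemma \ref{lem:priors}}
As in Lepski et al.~(1999), the priors are obtained by duality. In each case we define
two convex sets $\mathcal P_\pm$ of admissible mixtures and bound their $L^1$-distance
$d$. If $d>0$, the Hahn--Banach theorem gives a function $\varphi$ with
$|\varphi|\le1$ and
\begin{equation}\label{sep}
\inf_{P\in\mathcal P_+}\int\varphi\,dP-\sup_{P\in\mathcal P_-}\int\varphi\,dP\ge d .
\end{equation}
Put $H(t,h,\Gamma)=\int\varphi\,dP_{t,h,\Gamma}$. Let $\mathcal C$ be the ball
$\|\Gamma\|\le\rho$ in case (i), and its segment of scalar matrices in cases (ii) and
(iii). Every derivative of the Gaussian integral of $\varphi$, in the mean or in
$\Gamma$, is bounded by a constant depending only on its order. Taylor's formula and
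the equivalence of norms on polynomials give, for derivatives along $\mathcal C$ and
$0\le k\le K$,
\begin{equation}\label{norms}
\rho^k\sup_{\Gamma\in\mathcal C}|\nabla_\Gamma^kH(t,h,\Gamma)|
\le C\ave_{\Gamma\in\mathcal C}|H(t,h,\Gamma)|+C\rho^{K+1}.
\end{equation}
Let $G_\Gamma(y,x)$ be the Gaussian integral of $\varphi$ when the mean is
$(a_1y,a_2x)$, so that $H(t,h,\Gamma)=G_\Gamma(th,h)$. The heat equation for Gaussian
densities reads
\begin{equation}\label{heat}
\partial_{y_i}\partial_{x_j}G_\Gamma=a_1a_2\,\partial_{\Gamma_{ij}}G_\Gamma .
\end{equation}

If $a_1\le\rho$, replacing $G_\Gamma$ by its Taylor polynomial of degree $K$ in $y$
changes $\nabla_y^k\nabla_x^kG_\Gamma$, for $0\le k\le K$ and on bounded sets, by at
most $Ca_1^{K+1}a_2^k\le C\rho^{K+1}$. The same holds with $x$ in place of $y$ if
$a_2\le\rho$. If $a_1\vee a_2\le\rho$, the Taylor polynomial of total degree $2K$ also
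has these errors at most $C\rho^{K+1}$.

\smallskip
{\it Cases (i) and (ii).} Let $\mathcal P_\pm$ be the convex hull of
$\{P_{\pm1,h,\Gamma}:h\in\An,\ \Gamma\in\mathcal C\}$. These sets are invariant under
simultaneous rotations of the two planes, so we may take $\varphi$ invariant. After
subtracting a constant of modulus at most $1$ from $\varphi$, we have
$\pm H(\pm1,h,\Gamma)\ge d/2$. Let $\bar H$ be the supremum of $|H(\pm1,h,\Gamma)|$ over
both signs, $h\in\An$ and $\Gamma\in\mathcal C$.

In case (i), $a_1\wedge a_2\le\rho$, and we apply Lemma~\ref{lem:ineq}(c) to the Taylor
polynomial in the corresponding variable. In case (ii) we apply
Lemma~\ref{lem:ineq}(b), noting that by \eqref{heat} the operator $D$ differentiates
along the scalar matrices. With \eqref{norms}, \eqref{heat} and $a_1a_2/\rho\le\rho$,
both give
\[
\ave_{|h|=r}\big[|H(1,h,\Gamma)|+|H(-1,h,\Gamma)|\big]=\Lambda_rG_\Gamma
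\le C\rho\bar H+C\rho^{K+1}
\]
for all $\Gamma\in\mathcal C$ and $r\in[c_1,c_2]$. Average this over $\Gamma$. By
invariance, $\ave_\Gamma|H(\pm1,h,\Gamma)|$ depends only on $|h|$, so it satisfies the
same bound for every $h\in\An$. Now \eqref{norms} with $k=0$ yields
$\bar H\le C\rho\bar H+C\rho^{K+1}$. For small $\rho$ it follows that
$d\le2\bar H\le C\rho^{K+1}$.

\smallskip
{\it Case (iii).} Put $\varpi=a_1a_2/\rho^2$. Let $\bar P_\pm$ be the average of
$P_{\pm1,h,0}$ over $|h|=c_1$. Let $\mathcal Q$ be the convex hull of the
$P_{t,h,\Gamma}$ with $|t|\le c_2/c_1$, $h\in\An$ and $\Gamma\in\mathcal C$, and let
$\Omega$ be the oscillation of $H$ over these triples. For
$\mathcal P_\pm=(1-\varpi)\bar P_\pm+\varpi\mathcal Q$, inequality \eqref{sep} gives
\[
d\le|\Lambda_{c_1}G_0|-\varpi\Omega .
\]
After subtracting a constant from $\varphi$, we have $|H|\le\Omega$ on these triples.
Every $(y,x)$ with $|y|\le c_2$ and $x\in\An$ has the form $(th,h)$ with admissible $t$
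and $h$. At such points \eqref{norms} and \eqref{heat} give
\[
|D^kG_0(y,x)|\le C\rho\varpi\Omega+C\rho^{K+1},\qquad 1\le k\le K.
\]
The Taylor polynomial of $G_0$ in $x$ satisfies the same bound. Being a polynomial in
$x$, it does so, with a larger constant, for all $|x|\le c_2$.
Lemma~\ref{lem:ineq}(a) now gives
$|\Lambda_{c_1}G_0|\le C\rho\varpi\Omega+C\rho^{K+1}$. Hence $d\le C\rho^{K+1}$ for
small $\rho$. $\Box$

\pf{Theorem \ref{th:main}}
{\it Upper bounds.} The frequency zero costs $\preceq e_1+e_2$. The blocks with
$n>1/e_1$ cost $\preceq e_1^{2s^*}\le e_1$. There are $O(L)$ other blocks, so it is
enough to maximize the bound of Lemma~\ref{lem:upper} over real $n\ge1$. Ignoring
logarithms, $R=n^{-s^*}$ and $\bar b=n^{-s}$. Each term below is a minimum of powers of
$n$ and tends to zero. It is therefore largest at the left endpoint of its range or at
a breakpoint.

First, $r_n(v)\le r_n(\sigma^2)+r_n(\tau^2R^2/n)$. The breakpoints of $r_n(u)$ are
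$u=n^{-2s-1}$ and $u=n^{-2s^*}$, where it equals $n^{-2s}$ and $n^{-2s^*}$. Solving for
$n$, and including $n=1$, gives $T_1$ for $u=\sigma^2$ and $T_2$ for $u=\tau^2R^2/n$.

In $\cG$ we have $nb_0^2\preceq t_n$ when $\tau>1/L$, and
$\max_n(R^2\wedge n\sigma^2\tau^2)=\Tm$. In $\cS$, only $n\ge n_0$ contributes a further
term, where $n_0$ solves $\tau=1/L$. There $R^2\preceq\Tc$, while always
$R^2\wedge n\sigma^2\le\Tl$. This proves the upper bounds in \eqref{rateG} and
\eqref{rateS2}.

For $M=1$ there is also the term $R^2\wedge(n\sigma^2\tau^2)^{1/3}\bar b^{4/3}$, for
$n\ge n_0$. At $n_0$ it is at most $(R^2\wedge n\sigma^2)+\bar b^2$, and there
$\bar b^2\approx e_2^{2s/\gamma_2}\le T_2$. Its breakpoint solves
$n\sigma^2\tau^2=R^2n^{4\Delta}$. If this point exceeds $n_0$, the value there is $\Ts$
and is also $\preceq\Tc$. This proves the upper bound in \eqref{rateS1}.

\smallskip
{\it Lower bounds.} Fix $\vartheta>0$ and put $\rho=\varepsilon^\vartheta$. We obtain
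each term up to a factor $c\rho^C$ with $C$ independent of $\vartheta$, which suffices.
The signals have frequencies in a single set $\pm I_n$, and the kernels are fixed
outside it. By \eqref{inball}, the condition $\|\cF f\|_p\le\rho n^{-s^*}$ guarantees
Assumption~2. We use the noises of Lemma~\ref{lem:noise}(b). The data are then a
randomization of the block observations \eqref{block} of the $M$ channels with
$(\xi,\eta)=c_0(\xi^0,\eta^0)$, so it is enough to consider those. Put
$b=\rho^3n^{-s^*-1/2}$. The constant vector $b\mathbf 1$ satisfies
$\|\cF(b\mathbf 1)\|_p=\|b\mathbf 1\|_2=\rho^3n^{-s^*}$.

For $T_1$ and $T_2$, take $\Gamma_m=0$ and the same kernel in all channels. In each of
the following families, neighboring hypotheses have bounded Kullback divergence. So
the two-point bound or Assouad's lemma applies (Tsybakov~(2009), Chapter 2).
\begin{itemize}
\item Let $h_m=c_1$, and let $\cF f$ have the single nonzero entry
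$\pm\rho(\sigma\wedge n^{-s^*})$, or $n$ entries $\pm\rho(\sigma\wedge n^{-s-1/2})$ with
arbitrary signs. The risk is at least $c\rho^2(\sigma^2\wedge n^{-2s^*})$, respectively
$c\rho^2(n\sigma^2\wedge n^{-2s})$. Optimizing in $n$ gives $T_1$.
\item Let $(f_m,h_m)=(be^{\pm i\phi},c_1e^{\mp i\phi})$, with one sign for all $m$ and
$\phi=1\wedge(\tau/\sqrt n)$. The risk is at least $cnb^2\phi^2$. The choice $n=1$
gives the first term of $T_2$. If $\gamma_2>1$, the choice $\tau^2\asymp n$ gives the
third.
\item Use the same pairs with an arbitrary sign for each $m$ and
$\phi=\tau\wedge n^{-\Delta}$. By H\"older's inequality,
$\|\cF f\|_p\le b\sqrt n\,(1+\phi n^\Delta)\le2b\sqrt n$. The risk is at least
$cnb^2\phi^2$, and $\tau\asymp n^{-\Delta}$ gives the second term of $T_2$.
\end{itemize}

For the remaining terms, write $f_m=bt$ at a given frequency. The pair
$(y_m/(c_0\sigma),x_m/(c_0\tau))$ then has the law $P_{t,h_m,\Gamma_m}$, with
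$a_1=b/(c_0\sigma)$ and $a_2=1/(c_0\tau)$. Let $n$ be the smallest power of two that
satisfies, respectively,
\begin{itemize}
\item[(i)] $\sigma\tau\ge n^{-s^*-1/2}$, for the class $\cG$;
\item[(ii)] $\tau\ge\rho^{-2}$ and $\sigma\ge n^{-s^*-1/2}$, for the class $\cS$;
\item[(iii)] $\tau\ge\rho^{-2}$ and $\sigma\tau\ge n^{2\Delta-s^*-1/2}$, for the class
$\cS$ with $M=1$.
\end{itemize}
Then $nb^2$ is at least $c\rho^C$ times $\Tm$, $\Tc\wedge\Tl$ and $\Tc\wedge\Ts$,
respectively. For small $\varepsilon$, the hypotheses of the corresponding case of
Lemma~\ref{lem:priors} hold. Choose $K$ so that $n\rho^{K+1}\to0$. Draw the triples
independently over frequencies and channels, either all from $\Pi_+$ or all from
$\Pi_-$. In (i) and (ii), $t$ is constant, so all channels see the same signal
$\pm b\mathbf 1$. The two laws of the data are within $C_KMn\rho^{K+1}=o(1)$ in total
variation.

In (iii) we have $a_1a_2/\rho^2\le C\rho n^{-2\Delta}$, so
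$\EE\|f\mp b\mathbf 1\|_2^2\le C\rho\,n^{1-2\Delta}b^2$. Condition each prior on the
event $\|f\mp b\mathbf 1\|_2\le n^{-\Delta}b\sqrt n/2$. By Markov's inequality, this
changes the law of the data by $o(1)$. On this event $\|\cF f\|_p\le2b\sqrt n$, by
H\"older's inequality.

In all three cases, the two priors are now supported on admissible parameters. Their
signals are at distance at least $b\sqrt n$ from each other, and the total variation
distance between the laws of the data tends to zero. Hence every estimator has maximal
risk at least $cnb^2$. $\Box$

\pf{Proposition \ref{prop:indep}}
Keep the estimator of Section~2 on the blocks with $\tau\le1/L$. Use zero on the blocks
with $\tau>\varepsilon^{-\vartheta}$, at a total cost
$\preceq\varepsilon^{4\vartheta s^*/\gamma_2}\Tc$. On the other blocks we use a
compensated selector in the spirit of Rosenbaum and Tsybakov~(2013).

Let $U_m=y_m\bar x_m$ and $V_m=|x_m|^2-\tau^2\EE|\eta_m|^2$. Under independence,
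$U_m-f_mV_m$ and $V_m-|h_m|^2$ are centered quadratic polynomials in $(\xi_m,\eta_m)$.
Their gradients have $L^2$-norms at most $CL\tau\sqrt{v_m}$ and $CL\tau^2$,
respectively. The Gaussian Poincar\'e inequality, Lemma~\ref{lem:noise}(a) and the
exponential tails of Gaussian quadratic polynomials give, w.o.p.,
\[
\|\cF(U-fV)\|_\infty\le L^5\tau\sqrt v,\qquad\|\cF(V-|h|^2)\|_\infty\le L^5\tau^2,
\]
where products are taken entrywise. Let $\widehat f$ minimize $\|\cF(U-zV)\|_\infty$
over $z\in\Theta$, and put $u=\widehat f-f$. Then $\|\cF u\|_1\le2R$, and w.o.p.
\[
c_1^2\|u\|_2^2\le\|\cF(Vu)\|_\infty\|\cF u\|_1
+n^{-1/2}\|\cF(V-|h|^2)\|_\infty\|\cF u\|_1^2\preceq\tau R\sqrt v .
\]
Also $\|u\|_2^2\le4R^2$ and $nv\ge R^2/L^2$. The risk on such a block is therefore
$\preceq\tau r_n(v)\preceq\varepsilon^{-\vartheta}(T_1\vee T_2)$. $\Box$

\end{document}
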